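\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\la}{\lessapprox}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title[Optimal bandwidth of wave damping]{The optimal bandwidth of wave damping by a bathymetry of small amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

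\begin{document}

\begin{abstract}
We consider long water waves over a bottom whose depth differs from a constant by a fraction at most $\varepsilon$. We ask over which band of frequencies such a bottom can calm a large harbor when waves arrive from all directions. In one dimension, Bragg reflection gives a relative bandwidth of order $\varepsilon$. We prove that in the plane the optimal bandwidth is $\varepsilon^{4/3+o(1)}$. On wider bands, no measurable bathymetry changes the mean wave energy to leading order, however large the area it covers. On narrower bands, we construct a bathymetry that removes any prescribed fraction of this energy. Equivalently, $4/3$ is the sharp exponent for the local Weyl law in arbitrary planar media of low contrast. In particular, their spectral gaps have relative width at most $\varepsilon^{4/3-o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

A harbor can be protected by reshaping the seabed. Cocquet, Riffo and Salomon \cite{CRS} formulated this as an optimization problem for the equation $\dv((1+q)\nabla\psi)+k^2\psi=0$, where $q$ is the relative perturbation of the depth and the cost is the wave energy in a region $\Omega_0$. They proved existence of minimizers of bounded variation and convergence of their finite element approximations. For one incident plane wave, they computed an optimal bottom and found it to be highly oscillating. Their analysis does not say how much damping is achievable. Moreover, a real sea contains many directions and frequencies, and only moderate changes of the depth can be afforded.

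For unidirectional waves the mechanism is classical. Sinusoidal bars of relative height $\varepsilon$ reflect a band of relative width comparable to $\varepsilon$ \cite{DH,Mei}. In the plane, the same question arises for photonic and acoustic crystals, where it has been studied through numerical optimization \cite{CD} and upper bounds on band gaps \cite{RT}. Maiwald et al.\ \cite{Ma} proposed to superpose gratings of all orientations in order to work at low contrast; see \cite{It} for recent computations in three dimensions. The count behind this proposal suggests an exponent. A grating of height $\beta$ blocks a band of width $\beta$ in an angle $\beta^{1/2}$. Hence $\beta^{-1/2}$ gratings are needed, and their sum has typical height $\beta^{3/4}$. This count says nothing about other designs. It also ignores the interaction of neighboring gratings, which is as strong as the desired effect.

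On the rigorous side, arbitrarily small separable Schr\"odinger potentials can have Cantor spectrum \cite{DFG}, and the density of states of a fixed smooth almost periodic potential has, under suitable assumptions, a complete asymptotic expansion \cite{PS}. Neither result gives the trade-off between amplitude and bandwidth. For an arbitrary bounded perturbation in the plane, we know of no earlier estimate of the density of states below the scale $\varepsilon$ given by the min-max principle.

In this paper we show that the trade-off is $\beta=\varepsilon^{4/3+o(1)}$. For the impossibility result, the difficulty is that the perturbation is much larger than the spectral window, and its long-scale part shifts the phase of the waves by many periods. We absorb these phases in wave packets and show that what is left is small up to an operator of low rank. This combines the Birman--Schwinger idea with a count of tube intersections in the spirit of \cite{Co}. For the construction, mirrors alone do not suffice, since the energy stored at resonances between two mirrors compensates on average for the energy reflected. We therefore bend the mirrors so that almost all resonances occur at the same frequencies. This is the degeneracy of the confocal resonator of Boyd and Gordon \cite{BG}.

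Section \ref{sec:pb} describes the optimization problem and states the results. Section \ref{sec:no} proves that damping is impossible above the critical bandwidth. Section \ref{sec:par} constructs the resonators in a paraxial model, and Section \ref{sec:yes} assembles them into a bathymetry. An estimate on propagators is proved in the Appendix.

\section{Description of the optimization problem}\label{sec:pb}

\subsection{The wave model and the cost}
We choose the unit of length so that the central wavenumber is $1$. For real $q$ with $\|q\|_\infty\le1/2$, let
\[
H_q=-\dv((1+q)\nabla)=-\Delta+V,\qquad V=-\dv(q\nabla),
\]
acting on $L^2(\R^2)$. If $q$ has compact support, let $\psi_{tot}(x;\xi)$ be the solution of $H_q\psi_{tot}=|\xi|^2\psi_{tot}$ such that $\psi_{tot}-\e^{\ii\xi\cdot x}$ satisfies the Sommerfeld condition. (In \cite{CRS} this condition is approximated by an impedance condition.) We average the damping cost over all directions and over the band $I=[1-\beta,1+\beta]$:
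\begin{equation}\label{eq:J}
J_\beta(q)=\frac1{2\pi\beta|\Omega_0|}\int_{|\xi|^2\in I}\int_{\Omega_0}|\psi_{tot}(x;\xi)|^2\,dx\,d\xi
=\frac{2\pi}{\beta|\Omega_0|}\tr\big(\1_{\Omega_0}\1_I(H_q)\1_{\Omega_0}\big).
\end{equation}
A flat bottom gives $J_\beta(0)=1$. The second equality is the classical eigenfunction expansion \cite{Le}; embedded eigenvalues are excluded by unique continuation \cite{Al}. We only use the trace formula, which also defines $J_\beta(q)$ when $q$ is not compactly supported. Nash's bound $\e^{-tH_q}(x,x)\le C/t$ gives, for every measurable set $E$,
\begin{equation}\label{eq:nash}
\tr\big(\1_E(1+H_q)^{-2}\1_E\big)\le C|E|.
\end{equation}

\subsection{The critical bandwidth}

\begin{theorem}\label{thm:no}
For all $\sigma,\delta>0$ there is $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $\Omega_0$ be a square of side at least $\varepsilon^{-4/3}$, and let $\varepsilon^{4/3-\sigma}\le\beta\le1/4$. Then every measurable $q$ with $\|q\|_{L^\infty(\R^2)}\le\varepsilon$ satisfies
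\[
|J_\beta(q)-1|\le\delta .
\]
\end{theorem}

\begin{theorem}\label{thm:yes}
For every $\delta>0$ there is $C_\delta$ with the following property. Let $\beta\le1/C_\delta$ and let $\Omega_0$ be a square of side at least $\beta^{-1}|\log\beta|^2$. Then there is $q\in BV(\R^2)$, supported in the concentric square of twice the side, such that
\[
\|q\|_\infty\le C_\delta\,\beta^{3/4}|\log\beta|^{1/2}\qquad\text{and}\qquad J_\beta(q)\le\delta .
\]
\end{theorem}

The following consequence is immediate.

\begin{corollary}
Fix $\delta\in(0,1)$. Let $\beta_*(\varepsilon)$ be the supremum of the $\beta\le1/4$ for which $\inf_{\|q\|_\infty\le\varepsilon}J_\beta(q)\le\delta$, where $\Omega_0$ is any square of side at least $\varepsilon^{-2}$. Then, as $\varepsilon\to0$,
\[
c_\delta\,\varepsilon^{4/3}|\log\varepsilon|^{-2/3}\le\beta_*(\varepsilon)\le\varepsilon^{4/3-o(1)} .
\]
Moreover, by scaling, every gap in the positive spectrum of any $H_q$ with $\|q\|_\infty\le\varepsilon$ has relative width at most $\varepsilon^{4/3-o(1)}$.
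\end{corollary}

\begin{rem}
Theorem \ref{thm:yes} reduces the density of states by an arbitrary fixed factor. We do not claim a complete gap of this width, nor that the logarithm is optimal.
\end{rem}

We write $D=-\ii\nabla$ and $\jp{t}=(1+|t|^2)^{1/2}$. The spectrum of a function is the support of its Fourier transform.

\section{No damping above the critical bandwidth}\label{sec:no}

The main step is a local law for the resolvent.

\begin{proposition}\label{prop:law}
Fix $0<\sigma<1/10$. Let $\gamma\asymp\varepsilon^{4/3-\sigma}$, $z=1+\ii\gamma$, and let $\Omega$ be a square of side $\asymp1/\gamma$. Then, uniformly for $\|q\|_\infty\le\varepsilon$,
\[
\tr\big(\1_\Omega\operatorname{Im}(H_q-z)^{-1}\1_\Omega\big)=\big(\tfrac14+o(1)\big)|\Omega|\qquad(\varepsilon\to0).
\]
\end{proposition}

Choose $\theta\asymp\varepsilon^{2/3}$ with $\pi/\theta\in\mathbb N$, and put $\varrho=\theta^2/\gamma\asymp\varepsilon^\sigma$. Let $L=\varepsilon^{-\kappa}$, where $\kappa>0$ is a sufficiently small multiple of $\sigma$. We write $X\la Y$ if $X\le C_\kappa L^CY$ with $C$ absolute. A quantity is \emph{negligible} if it is $O(\varepsilon^N)$ for a fixed $N$ as large as we wish.

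We may assume that $q$ vanishes at distance more than $3L/\gamma$ from $\Omega$. Indeed, the Fourier transform of $k\mapsto\gamma/((k^2-1)^2+\gamma^2)$ decays like $\e^{-c\gamma|t|}$. Cut it off smoothly at $|t|=L/\gamma$, and use finite propagation speed for the main part and \eqref{eq:nash} for the remainder. Consequently
\begin{equation}\label{eq:N}
\theta^{-1}\|q\|_{L^2}^2\la\cN:=\varrho/\gamma .
\end{equation}

\subsection{Wave packets}
Let $w$ be a real even Schwartz function with spectrum in $[-1,1]$ and $\sum_j\hat w(\cdot-j)^2=1$. Let $\rho\in C_c^\infty(-2,2)$ be real and equal to $1$ on $[-1,1]$. A \emph{tube} is a pair $T=(e,n)$, where $n\in\Z$ and $e$ is a unit vector whose angle lies in $\theta\Z$. Its axis is the line $\theta x\cdot e^\perp=n$, and $\pi_T$ is the orthogonal projection onto the axis. For $a=(a_T)\in\bigoplus_TL^2(\R)$ set
\[
\Phi a(x)=\sum_Tw_T(x)\,\big(\rho(D/L\theta)a_T\big)(x\cdot e),\qquad
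w_T(x)=\theta^{1/2}w(\theta x\cdot e^\perp-n)\,\e^{\ii e\cdot x}.
\]
By Poisson summation, $\Phi\Phi^*=m(D)$ is a bounded real Fourier multiplier, and $m(\xi)=1+O(\theta^2+||\xi|-1|)$ for $||\xi|-1|\le L\theta/2$. Hence
\begin{equation}\label{eq:R1}
R_1:=(1-m(D))(-\Delta-z)^{-1}\quad\text{has symbol}\quad O\big((\theta+||\xi|^2-1|)^{-1}\big).
\end{equation}

Let $q_\flat=\rho(|D|/\theta)q$ and $v_T(s)=q_\flat(se+ne^\perp/\theta)$, and let $\varphi_T$ be a primitive of $-v_T/2$. Our model for $H_q$ is
\[
\cA=\bigoplus_T(1+2D+v_T)=\bigoplus_T\e^{\ii\varphi_T}(1+2D)\e^{-\ii\varphi_T}.
\]
Put $Z=|\cA-1|+\gamma$ and $\cE=H_q\Phi-\Phi\cA$. Since $\|-\Delta\Phi-\Phi(1+2D)\|\la\theta^2$, the operator $\cE$ has norm $\la\varepsilon$ with values in $H^{-1}(\R^2)$. This is much larger than $\gamma$. Nevertheless, we have the following.

\begin{proposition}\label{prop:rank}
We can write $\Phi^*\cE=B_0+B_1$ with
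\[
\|Z^{-1/2}B_0Z^{-1/2}\|\la\varrho^{1/4},\qquad\operatorname{rank}B_1\la\varrho^{1/2}/\gamma .
\]
\end{proposition}

\subsection{Restriction to segments}
Fix $\ell\ge1/\theta$. A \emph{segment} of direction $v$, with $|v|\asymp1$, is a map $p(s)=x+\ell sv$. We set
\[
[f]_p=\ell\,\|f\circ p\|_{H^{-1/2}(-3,3)} .
\]
A family of segments of direction $v$ is \emph{sparse} if each rectangle of length $\ell$ along $v$ and width $1/\theta$ contains $\la1$ base points. A family of directions is sparse if each angle of size $\theta$ contains $\la1$ of them.

\begin{lemma}\label{lem:seg}
If $f$ has spectrum in $\{|\zeta|\la\theta\}$, then for a sparse family of segments of direction $v$,
\begin{equation}\label{eq:seg}
\sum_p[f]_p^2\la\theta\ell\int|\hat f(\zeta)|^2\jp{\ell\zeta\cdot v}^{-1}d\zeta .
\end{equation}
If $\theta\ell|\zeta|\la1$, then for a sparse family of directions,
\begin{equation}\label{eq:dir}
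\sum_v\jp{\ell\zeta\cdot v}^{-1}\la(\theta\ell|\zeta|)^{-1}.
\end{equation}
Consequently, given a sparse family of segments for each direction of a sparse family,
\begin{equation}\label{eq:xray}
\sum_p[\theta^{-1}\nabla q_\flat]_p^2\la\cN .
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ be the coordinate orthogonal to $v$. The Sobolev inequality on an interval of length $1/\theta$ bounds $[f]_p^2$ by $C\theta\int([f]^2+[\theta^{-1}\partial_yf]^2)\,dy$, the integral being over transverse translates of $p$. On each line, the squares of the local $H^{-1/2}$ norms sum to $\la$ the square of the global norm. Plancherel's theorem then gives \eqref{eq:seg}. The sum in \eqref{eq:dir} is $\la1+\sum_{1\le j\le1/\theta}(j\theta\ell|\zeta|)^{-1}$. Finally, the sum in \eqref{eq:xray} is $\la\theta^{-2}\int|\zeta||\hat q_\flat|^2$, and we use \eqref{eq:N}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rank}}
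\emph{Step 1: low energies.} Decompose the space into the spectral subspaces $Z\asymp\lambda$, for dyadic $\lambda\in[\gamma,\theta/L^2]$, and the rest. The blocks of $Z^{-1/2}\Phi^*\cE Z^{-1/2}$ involving the rest have norm $\la\varepsilon(\theta\gamma)^{-1/2}\asymp\varrho^{1/2}$. So we fix two dyadic numbers $\lambda,\lambda'$.

On the corresponding subspaces, $a_T=\e^{\ii\varphi_T}b_T$ and $a'_{T'}=\e^{\ii\varphi_{T'}}b'_{T'}$, where $b_T$ and $b'_{T'}$ have spectra in $[-\lambda,\lambda]$ and $[-\lambda',\lambda']$. Each derivative of $a_T$, $a'_{T'}$ or $v_{T'}a'_{T'}$ costs a factor $O(\theta)$. Thus $\rho(D/L\theta)$ acts on them as the identity, up to a negligible error. Replacing the gradient of a packet by $\ii e$ times the packet changes the form of $V$ by $\la\varepsilon\theta$. Therefore, up to an operator of norm $\la\theta^2=\varrho\gamma$, the form of $\Phi^*\cE$ is
\begin{equation}\label{eq:form}
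\sum_{T,T'}\int Q_{TT'}\;\overline{u_T\,b_T(x\cdot e)}\;u_{T'}\,b'_{T'}(x\cdot e')\,dx,\qquad u_T=w_T\,\e^{\ii\varphi_T(x\cdot e)},
\end{equation}
where
\[
Q_{TT'}=(e\cdot e')\,q_{ee'}+\1_{|e-e'|\le CL\theta}\,(q_\flat-q_\flat\circ\pi_{T'}).
\]
Here $q_{ee'}$ is a smooth Fourier localization of $q-q_\flat$ to the disc of radius $CL\theta$ centered at $e-e'$. The other frequencies do not contribute, because of the spectra of the packets. We now also truncate $w$ smoothly to $[-L,L]$, at a negligible cost.

\emph{Step 2: cells.} Sort the pairs $(e,e')$ by the dyadic size $\alpha\in[\theta,1]$ of the angle between the lines $\R e$ and $\R e'$, parallel lines being assigned to $\alpha=\theta$. There are $\la1$ triples $(\lambda,\lambda',\alpha)$, so we fix one. Partition its pairs into blocks indexed by $\alpha$-separated unit vectors $e_0$, such that in each block $e$ is within $C\alpha$ of $e_0$, and $e'$ is within $C\alpha$ of $\pm e_0$. Set
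\[
\ell=\min\Big(\frac1{\alpha\theta},\frac1{L\max(\lambda,\lambda')}\Big)\ge\frac1\theta .
\]
For each block, cut the plane into cells of length $\ell$ along $e_0$ and width $1/\theta$. We use a smooth partition of unity along $e_0$ and a sharp one across. Since $\alpha\ell\le1/\theta$, each cell meets $\la1$ truncated tubes of each direction in the block.

In a cell $c$ with center $x_c$, expand $b_T$ and $b'_{T'}$ by Taylor's formula. As $\ell\max(\lambda,\lambda')\le1/L$, a number of terms depending only on $\kappa$ leaves a negligible remainder. We obtain a bounded number of forms
\begin{equation}\label{eq:cells}
\sum_{c,T,T'}M^c_{TT'}\;\overline{\ell^kb_T^{(k)}(x_c\cdot e)}\;\ell^{k'}b'^{(k')}_{T'}(x_c\cdot e'),\qquad
M^c_{TT'}=\int_cQ_{TT'}\bar u_Tu_{T'}\,\chi\,dx .
\end{equation}
The factor $\chi$, which contains the cutoff and the monomials, is bounded and smooth along $e_0$ at the scale $\ell$. We claim that after discarding the terms that involve one of $\la\cN$ \emph{bad} pairs (tube, cell),
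\begin{equation}\label{eq:goal}
\sum_{c,T,T'}|M^c_{TT'}|^2\la\cN .
\end{equation}

This implies the proposition. The discarded terms have rank $\la\cN$. The two evaluation functionals in \eqref{eq:cells} have norms $O(\lambda^{1/2})$ and $O(\lambda'^{1/2})$. If $\ell=1/(\alpha\theta)$, two given tubes share $\la1$ cells. Otherwise, say $\ell=1/(L\lambda)$, and the sampling inequality for band-limited functions gives $\sum_c|\ell^kb_T^{(k)}(x_c\cdot e)|^2\la\lambda\|b_T\|^2$. In both cases the remaining operator has squared Hilbert--Schmidt norm $\la\lambda\lambda'\cN$. After multiplication by $Z^{-1/2}$ on both sides, it has $\la\varrho^{-1/2}\cN$ singular values larger than $\varrho^{1/4}$.

\emph{Step 3: backward and transverse scattering.} Consider the pairs with $|e-e'|\gtrsim1$. The Cauchy--Schwarz inequality gives
\[
|M^c_{TT'}|^2\lesssim\theta\ell\int_c|q_{ee'}|^2\le\alpha^{-1}\int_c|q_{ee'}|^2 .
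\]
A frequency $\zeta$ lies in the spectrum of $q_{ee'}$ for $\la\alpha/\theta$ such pairs. Indeed, $\zeta$ determines the direction of $e-e'$ up to $\la\theta$, and the angle between $e$ and $e'$ takes $O(\alpha/\theta)$ values. By \eqref{eq:N}, these pairs contribute $\la\cN$ to \eqref{eq:goal}.

From now on, $\alpha$ is smaller than a fixed small constant, and $e,e'$ are both within $C\alpha$ of $e_0$.

\emph{Step 4: bad pairs.} Let $p$ be the central segment of a cell, with direction $e_0$. For two tubes of the block meeting this cell, define
\[
d_c(T,T')=\ell\,\|q_\flat\circ\pi_T\circ p-q_\flat\circ\pi_{T'}\circ p\|_{H^{-1/2}(-3,3)} .
\]
The difference $\pi_Tp-\pi_{T'}p$ is affine and of size $\la1/\theta$. Hence
\[
d_c(T,T')^2\la\int_0^1[\theta^{-1}\nabla q_\flat]_{p_t}^2\,dt,\qquad p_t=(1-t)\pi_Tp+t\,\pi_{T'}p .
\]
The direction of $p_t$ is $(1-t)(e\cdot e_0)e+t(e'\cdot e_0)e'$. Fix $t\le1/2$ and one $e'$ in each block. As the block and $e$ vary, these directions form a sparse family, and the corresponding segments are sparse. For $t\ge1/2$, exchange $e$ and $e'$. By \eqref{eq:xray},
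\[
\sum_{c,T,T'}d_c(T,T')^2\la(\alpha/\theta)\,\cN .
\]
Each cell meets $\gtrsim\alpha/\theta$ tubes of its block. We can therefore choose one of them, $T_c$, so that $\sum_{c,T}d_c(T,T_c)^2\la\cN$. Call $(T,c)$ bad if $d_c(T,T_c)>1$. There are $\la\cN$ bad pairs.

Suppose that neither $(T,c)$ nor $(T',c)$ is bad, and let $p_y=p+ye_0^\perp$ with $|y|\le1/\theta$. Consider the relative phase
\[
\Psi(s)=\varphi_{T'}(p_y(s)\cdot e')-\varphi_T(p_y(s)\cdot e).
\]
Its derivative differs from $\frac\ell2(q_\flat\circ\pi_T\circ p-q_\flat\circ\pi_{T'}\circ p)$ by $O(\ell\varepsilon\alpha)=O(1)$. This follows from $e\cdot e_0=1+O(\alpha^2)$, $|\pi_Tp_y-\pi_Tp|\lesssim\alpha/\theta$ and $|\nabla q_\flat|\lesssim\varepsilon\theta$. So $\Psi$ has bounded $H^{1/2}$ seminorm. The same holds for $\e^{\ii\Psi}$, by the difference quotient formula for this seminorm.

\emph{Step 5: forward scattering.} The envelopes of $w_T$ and $w_{T'}$ are uniformly Lipschitz along $p_y$, because $\theta\alpha\ell\le1$. The duality between $H^{1/2}$ and $H^{-1/2}$ now gives
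\[
|M^c_{TT'}|^2\lesssim\theta\int_{|y|\le1/\theta}\big[Q_{TT'}\e^{\ii(e'-e)\cdot x}\big]_{p_y}^2\,dy .
\]
By \eqref{eq:seg}, the contribution of $q_{ee'}$ to \eqref{eq:goal} is
\[
\la\theta\ell\sum_{e,e'}\int|\hat q_{ee'}(\zeta)|^2\jp{\ell(\zeta-e+e')\cdot e_0}^{-1}d\zeta .
\]
Put $v=(e+e')/2$, which is orthogonal to $e-e'$. On the spectrum of $q_{ee'}$ we have $|(\zeta-e+e')\cdot e_0-\zeta\cdot v|\la\theta\alpha\le1/\ell$ and $\theta\le|\zeta|\la\alpha$. Given $\zeta$ and the direction of $v$, there are $\la1$ such pairs $(e,e')$. By \eqref{eq:dir}, the contribution is $\la\int_{|\zeta|\ge\theta}|\hat q|^2/|\zeta|\la\cN$.

The term $q_\flat-q_\flat\circ\pi_{T'}$ occurs only when $\alpha\la\theta$. Then $\e^{\ii(e'-e)\cdot x}$ has Lipschitz constant $\la1$ along $p_y$, and each block contains $\la1$ directions. Interpolate linearly between $p_y$ and $\pi_{T'}p_y$ as in Step 4. By \eqref{eq:xray}, this term also contributes $\la\cN$. This proves \eqref{eq:goal}.\qed

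\subsection{The local law}

\begin{proof}[Proof of Proposition \ref{prop:law}]
By \eqref{eq:R1}, $VR_1$ has norm $O(\varepsilon/\theta)$ on $H^{-1}$. Let $S=(1+VR_1)^{-1}=1-SVR_1$. Since $\|\Phi^*(S-1)\cE\|\la\varepsilon^2/\theta\asymp\varrho\gamma$, we can write $\Phi^*S\cE=B_0+B_1$ with the bounds of Proposition \ref{prop:rank}. A Neumann series shows that $G=(\cA+B_0-z)^{-1}$ exists and
\[
\big\|Z^{1/2}\big(G-(\cA-z)^{-1}\big)Z^{1/2}\big\|\la\varrho^{1/4}.
\]
Let $R=(H_q-z)^{-1}$ and $R'=R_1S+(\Phi-R_1S\cE)G\Phi^*S$. From $(H_q-z)R_1S=1-\Phi\Phi^*S$ we obtain
\[
(H_q-z)R'=1+\Phi B_1G\Phi^*S .
\]
Thus $R-R'$ has rank $\la\varrho^{1/2}/\gamma$. Its norm is $\la1/\gamma$, so its trace norm is $o(|\Omega|)$.

Let $\Pi=\1_{|D|\le\varepsilon^{-N}}$ with $N$ large. Then $\|R(1-\Pi)\1_\Omega\|_{\HS}$ is negligible. To see this, let $R_0=(-\Delta-z)^{-1}$ and let $E$ be the support of $q$. The resolvent identity writes $R-R_0$ as the product of $R_0\dv\1_E$, a bounded operator, and $\1_E\nabla R_0$. We estimate the two outer factors in the Schatten class $S_4$, using $\|f(x)h(D)\|_{S_4}\lesssim\|f\|_4\|h\|_4$. Since $\operatorname{Im}R=\gamma R^*R$, it remains to compute $\operatorname{Im}\tr(\1_\Omega\Pi R'\Pi\1_\Omega)$.

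From \eqref{eq:R1} and the explicit form of $\cA$,
\[
\|\jp{D}R_1\Pi\1_\Omega\|_{\HS}^2\la|\Omega|/\theta,\qquad\|Z^{-1/2}\Phi^*\1_\Omega\|_{\HS}^2\la|\Omega| .
\]
Insert $S=1-SVR_1$ in $R'$ and apply the Cauchy--Schwarz inequality for traces. The term $R_1SVR_1$ contributes $\la\varepsilon|\Omega|/\theta$. The terms containing $G$ and at least one factor $R_1$ contribute $\la\varepsilon(\theta\gamma)^{-1/2}|\Omega|$. Replacing $G$ by $(\cA-z)^{-1}$ costs $\la\varrho^{1/4}|\Omega|$. The bound on $1-m$ shows that $\operatorname{Im}R_1$ contributes $\la\gamma|\Omega|/\theta$. All these quantities are $o(|\Omega|)$.

We are left with $\tr(\1_\Omega\Phi\operatorname{Im}(\cA-z)^{-1}\Phi^*\1_\Omega)$. The energies $Z\ge\theta/L^2$ contribute $\la\gamma|\Omega|/\theta$, and for the others we may drop $\rho$. On the diagonal the phases $\varphi_T$ cancel, and
\[
\frac1{2\pi}\int_\R\frac{\gamma\,d\tau}{4\tau^2+\gamma^2}=\frac14,\qquad
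\sum_T|w_T(x)|^2=\frac{2\pi}\theta\cdot\theta\int w^2=1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:no}]
We may assume $\sigma<1/10$. Let $\gamma=\varepsilon^{4/3-\sigma/2}$, let $\Omega$ be a square of side $1/\gamma$, and set $\mu(\cdot)=\tr(\1_\Omega\1_{(\cdot)}(H_q)\1_\Omega)/|\Omega|$. By Proposition \ref{prop:law} and scaling, the Poisson integral of $\mu$ at height $\gamma$ equals $1/4\pi+o(1)$ uniformly on $[1/2,2]$. In particular, subintervals of length $\gamma$ have measure $O(\gamma)$. Integrating the Poisson integral over $I$, and using \eqref{eq:nash} outside $[1/2,2]$, we get
\[
\mu(I)=\frac{2\beta}{4\pi}(1+o(1))+O\big(\gamma\log(\beta/\gamma)\big)=\frac\beta{2\pi}(1+o(1)).
\]
Finally, approximate $\Omega_0$ from inside and outside by unions of such squares.
\end{proof}

\section{Confocal resonators in a paraxial model}\label{sec:par}

The notation of Section \ref{sec:no} is now released. We fix a small $\delta>0$. Constants denoted by $C$ are absolute, while $C_\delta$ may depend on the whole design.

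\subsection{The model}
On $L^2(\R^2;\mathbb C^2)$, with coordinates $(X,Y)$ and $D=D_Y$, consider
\[
\cH\begin{pmatrix}a\\b\end{pmatrix}=\begin{pmatrix}(D_X+D^2)a+Wb\\(-D_X+D^2)b+\overline Wa\end{pmatrix}.
\]
The components $a$ and $b$ travel to the right and to the left. Let $\cH_0$ correspond to $W=0$, and put $Z=1+|\cH_0|$. The coupling will be a distribution
\begin{equation}\label{eq:adm}
W=\sum c_{\tau,\eta}\,\e^{\ii(\tau X+\eta Y)},\qquad|c_{\tau,\eta}|\le C_\delta\jp{\tau+\eta^2/2}^{-10},
\end{equation}
where $(\tau,\eta)$ runs over a translate of a rectangular lattice.

The harmonic $(\tau,\eta)$ couples $a$ at transverse frequency $\eta_1$ to $b$ at $\eta_1-\eta$. The sum of their free energies is $\tau+\eta^2/2+2(\eta_1-\eta/2)^2$. Hence the sum of $|c_{\tau,\eta}|Z^{-3/4}$ over all Fourier modes coupled to a given one is at most $C_\delta$. Schur's test yields
\begin{equation}\label{eq:schur}
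\|Z^{-3/8}(\cH-\cH_0)Z^{-3/8}\|\le C_\delta .
\end{equation}
For $\gamma_0$ large, $\cH-\ii\gamma_0$ is thus an isomorphism from $Z^{-1/2}L^2$ to $Z^{1/2}L^2$, inverted by a Neumann series.

Let $g_{y,p}(Y)=\pi^{-1/4}\e^{\ii pY-(Y-y)^2/2}$ denote the coherent states.

\begin{proposition}\label{prop:cav}
There are $P\in(1,2)$, couplings $W_\phi$ satisfying \eqref{eq:adm} uniformly in $\phi\in[0,2\pi]$, and operators $K_\phi:L^2(\R)\to L^2(\R)^5$ of norm at most $C$, commuting with a fixed translation, with the following properties.
\begin{enumerate}
\item For every $p\in\R$, the mean of $\|K_\phi g_{y,p}\|^2$ over $y$ and $\phi$ is at most $C\delta$.
\item If $u=(a,b)\in Z^{-1/2}L^2$ and $\cH u=F+F'$, then
\begin{equation}\label{eq:cav}
\|u\|^2\le C\|F\|^2+C_\delta\|Z^{-1/2}F'\|^2+C\sum_{k\in\Z}\big(\|K_\phi a_k\|^2+\|K_\phi b_k\|^2\big),
\end{equation}
where $a_k=\int_0^1\e^{\ii XD^2}a(kP+X)\,dX$ and $b_k=\int_0^1\e^{\ii(1-X)D^2}b(kP+X)\,dX$.
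\end{enumerate}
\end{proposition}

In words, $\cH$ is invertible except on a fraction $O(\delta)$ of phase space.

\subsection{A mirror}
We first build a reflecting layer in $1\le X\le1+d$. It consists of circular gratings centered at the points $(0,jA)$, $j\in\Z$, where $A$ is large and $A^2\in4\pi\Z$.

For $c\in\R$ define the unitary operator $J_ch(Y)=\ii\e^{-\ii(Y-c)^2/2}h(2c-Y)$ and the function $\omega_c(Y)=(Y-c)^2/2A^2$. Put $t=A^2(1-1/X)$. Composing the Gaussian kernels gives
\begin{equation}\label{eq:lens}
\e^{\ii XD^2}\,\e^{\ii(Y-c)^2/2X}\,\e^{\ii XD^2}=\e^{\ii t\omega_c}J_c .
\end{equation}
Given functions $f_j$ and finite measures $\nu_j$, take
\begin{equation}\label{eq:Wr}
W_r(X,Y)=\frac{A^2}{X^2}\sum_jf_j(t)\int\e^{\ii(Y-jA-\kappa)^2/2X}\,d\nu_j(\kappa).
\end{equation}
In the unknowns $\mathsf a=\e^{\ii XD^2}a$ and $\mathsf b=\e^{-\ii XD^2}b$, the equation $\cH u=0$ becomes
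\begin{equation}\label{eq:sys}
\partial_t\mathsf a=-\ii\Gamma\mathsf b,\quad\partial_t\mathsf b=\ii\Gamma^*\mathsf a,\qquad
\Gamma(t)=\sum_jf_j(t)\int\e^{\ii t\omega_{jA+\kappa}}J_{jA+\kappa}\,d\nu_j(\kappa).
\end{equation}
The next lemma, proved in the Appendix, gives a meaning to this system.

\begin{lemma}\label{lem:prop}
Let each $f_j$ be zero or a translate of $f\in C_c^\infty(\R)$, and let $|\nu_j|\le\nu$ with $\nu$ finite. Consider a time interval of length $\ell_0$. The following estimates hold in operator norm on $L^2$, with constants depending only on $f$, $\nu(\R)$ and $\ell_0$.
\begin{enumerate}
\item The propagators of \eqref{eq:sys} are bounded and preserve $\|\mathsf a\|^2-\|\mathsf b\|^2$.
\item Multiplying each term of $\Gamma$ by an even cutoff of $(Y-jA-\kappa)/NA$, equal to $1$ on $[-1,1]$, changes them by $o(1)$ as $N\to\infty$.
\item Suppose that each $\nu_j$ is the Dirac mass at $0$, and that only one class of $j$ modulo $n$ occurs. Keeping at each $Y$ only the nearest center of this class changes them by $O(n^{-2}\log n)$.
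\end{enumerate}
They are the strong limits of the propagators of the bounded couplings obtained by mollifying $W_r$ in $Y$.
\end{lemma}

\emph{One grating.} For a single center $c$ and a profile $f$, the pair $(\mathsf a,J_c\mathsf b)$ solves at each $Y$ the defocusing Zakharov--Shabat system with spectral parameter $\omega=\omega_c(Y)$. Its transfer matrix is
\[
\begin{pmatrix}\mathfrak a(\omega)&\mathfrak b(\omega)\\\overline{\mathfrak b(\omega)}&\overline{\mathfrak a(\omega)}\end{pmatrix},\qquad|\mathfrak a|^2-|\mathfrak b|^2=1 .
\]
By inverse scattering theory, every Schwartz function $\mathfrak b$ arises from a Schwartz function $f$ \cite{BC,FT}. Choose $\mathfrak b$ with $|\mathfrak b|\ge2/\delta$ on $[0,\frac12(\frac12-\delta)^2]$ and $\mathfrak b=0$ on $[\frac18,\infty)$. The map $f\mapsto\jp\omega\mathfrak b$ is continuous from $W^{1,1}$ to $L^\infty$, by one integration by parts. After truncating and translating $f$, we thus have $f\in C_c^\infty(0,\ell)$ with
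\begin{equation}\label{eq:b}
|\mathfrak b|\ge1/\delta\ \text{ on }[0,\tfrac12(\tfrac12-\delta)^2],\qquad|\mathfrak b|\le\delta_0/\jp\omega\ \text{ on }[\tfrac18,\infty).
\end{equation}
Here $\delta_0$ can be made arbitrarily small while $\sup|\mathfrak a|$ stays below a fixed number $C_*$.

\emph{All gratings.} Let $n$ be a large odd integer and set $f_j(t)=f(t-i\ell)$, where $i\in\{0,\dots,n-1\}$ is the residue of $j$ modulo $n$. The layer then consists of $n$ successive sublayers, and its thickness $d$ tends to $0$ as $A\to\infty$. For the moment, let each $\nu_j$ be the Dirac mass at $0$, and call $T_0$ the transfer operator across the layer.

For $c\in A\Z$ let $I_c=(c-A/2,c+A/2)$. The set
\[
\cG=\{Y:\operatorname{dist}(Y/A,\Z+\tfrac12)\ge\delta\}
\]
is invariant under all the reflections $Y\mapsto2c-Y$, so $T_0$ commutes with $\1_\cG$. On $\cG$ we simplify each sublayer in two ways. First we keep only the nearest center $c$ of its class. Then, if $Y\notin I_c$, we replace the $2\times2$ transfer matrix by the diagonal matrix of the phases of $\mathfrak a$ and $\bar{\mathfrak a}$.

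The simplified factors preserve each pair $(\mathsf a(Y),J_c\mathsf b(Y))$, $Y\in I_c\cap\cG$. On such a pair all factors but one are diagonal and unitary, so all partial products are bounded by $2C_*$. By Lemma \ref{lem:prop}(3) and \eqref{eq:b}, the errors, summed over the $n$ sublayers at a given $Y$, are at most
\[
C\delta_0+C(f)\,n^{-1}\log n .
\]
(The Appendix proves (3) in $L^1$ as well.) Expanding the product in powers of the errors, we see that $T_0$ is within $\delta$ of the simplified product in $L^1(\cG)$, provided that $\delta_0$ is small and then $n$ is large. The same holds for the inverses. By conservation of $\|\mathsf a\|^2-\|\mathsf b\|^2$, duality and interpolation, it holds in $L^2(\cG)$.

The reflection operator associated with a transfer operator $T$ is $-T_{22}^{-1}T_{21}$. It is a contraction, as is $T_{22}^{-1}$, so it is a Lipschitz function of $T$ with an absolute constant. By \eqref{eq:b}, the reflection operator of $T_0$ is, on $L^2(\cG)$, within $C\delta$ of
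\[
\mathsf a\mapsto\sum_{c\in A\Z}J_c^*\,\1_{I_c}\,\mu(Y/A)\,\mathsf a .
\]
The function $\mu$ is unimodular, $n$-periodic and independent of $A$. It is smooth on $\cG/A$, and we extend it smoothly to $\R$ with the same properties.

\emph{Correction of the phase.} Write $\mu(Y/A)=\sum_\kappa\mu_\kappa\e^{-\ii\kappa Y}$. Our final choice for $\nu_j$ has the mass $\mu_\kappa\e^{-\ii\kappa jA-\ii\kappa^2/2}$ at each $\kappa\in(2\pi/nA)\Z$. By \eqref{eq:lens} at $X=1$,
\[
\e^{-\ii\kappa c-\ii\kappa^2/2}J_{c+\kappa}=\e^{-\ii\kappa(Y+2D)}J_c,\qquad
\sum_\kappa\mu_\kappa\e^{-\ii\kappa(Y+2D)}=\e^{\ii D^2}\mu(Y/A)\e^{-\ii D^2}=:\mathsf M .
\]
Introduce the cutoff of Lemma \ref{lem:prop}(2). Since $\e^{-\ii\kappa(Y+2D)}$ translates by $2\kappa$, it commutes with the cutoff and with $\e^{\ii t\omega_c}$ up to errors that vanish as $A\to\infty$. The truncated $\Gamma$ is then $\mathsf M$ times the previous one, up to $o(1)$. Hence the new transfer operator is $T_0$ conjugated by $\operatorname{diag}(\mathsf M,1)$, up to $o(1)$.

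We return to the unknowns $(a,b)$. For $A$ large, the reflection operator $r:a(1)\mapsto b(1)$ of the layer satisfies
\begin{equation}\label{eq:r}
\|(r\,\e^{-\ii D^2}-U)h\|\le C\delta\|h\|+C\|\1_{\R\setminus\cG}\,\mathsf M^*h\| ,
\end{equation}
where $U$ is the unitary operator
\[
U=U_0\,\mu(Y/A)\,\mathsf M^*,\qquad U_0=\sum_{c\in A\Z}\e^{-\ii(Y-c)^2/2}\,\e^{-\ii D^2}\,\1_{I_c}.
\]

\subsection{The round trip}
The operator $U$ describes one crossing of the cavity $0<X<1$ followed by one reflection. Call $(y,p)$ \emph{regular} if $y/A$ and $(y+2p)/A$ are at distance at least $2\delta$ from $\Z+\frac12$. For each $p$, this holds for a fraction at least $1-8\delta$ of the values of $y$.

\begin{lemma}\label{lem:trip}
As $A\to\infty$, uniformly over regular $(y,p)$,
\[
\|(1+U^4)g_{y,p}\|+\|\1_{\R\setminus\cG}\,\mathsf M^*g_{y,p}\|\to0 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal F$ have kernel $(4\pi)^{-1/2}\e^{-\ii YY'/2}$, and let $E_c=\e^{\ii cY}$. Since $\e^{-\ii c^2/2}=1$ on $A\Z$, a computation of kernels gives
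\[
\e^{\ii Y^2/4}\,U_0\,\e^{-\ii Y^2/4}=\e^{-\ii\pi/4}\sum_cE_c\,\mathcal F\,\1_{I_c}.
\]
Hence the successive images of $g_{y,p}$ are, up to $o(1)$, Gaussians of bounded width centered at
\[
y_0=y,\quad y_1=y+2p,\quad y_2=2c_0-y_0,\quad y_3=2c_1-y_1,\quad y_4=y_0,
\]
where $y_0\in I_{c_0}$ and $y_1\in I_{c_1}$. All these points are at distance at least $\delta A$ from $\R\setminus\cG$. On the $k$-th Gaussian, $\mu(Y/A)\mathsf M^*$ acts as the scalar $\mu(y_k/A)\overline{\mu(y_{k+1}/A)}$, up to $o(1)$. The product of these four scalars is $1$. Finally, $\mathcal F^4=1$, $\mathcal FE_c\mathcal F^{-1}$ is the translation by $2c$, and $\mathcal F^2E_c\mathcal F^{-2}=E_{-c}$. Therefore
\[
(\e^{-\ii\pi/4})^4\,(E_{c_1}\mathcal FE_{c_0}\mathcal F)^2=-\e^{2\ii c_0c_1}=-1 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:cav}}
Let $P=1+2d$ and
\[
W_\phi(X,Y)=\sum_{k\in\Z}\e^{\ii k\phi}\Big(W_r(X-kP,Y)+\overline{W_r(1-X+kP,Y)}\Big).
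\]
Each empty cavity $[kP,kP+1]$ lies between two symmetric mirrors. The coupling is $nA$-periodic in $Y$. By Poisson summation in \eqref{eq:Wr}, its Fourier coefficient of index $\eta$ is $\e^{-\ii X\eta^2/2}$ times a function of $X$ whose derivatives are bounded uniformly in $\eta$. This gives \eqref{eq:adm}.

Let $\cS_\phi$ be the scattering matrix of the double layer $[1,P]$. It is the unitary map $(a(1),b(P))\mapsto(b(1),a(P))$. Put $r_0=U\e^{\ii D^2}$ and $\cS^0_\phi=\operatorname{diag}(r_0,\e^{\ii\phi}r_0)$, and define
\[
K_\phi h=\Big((\cS_\phi-\cS_\phi^0)(\e^{-\ii D^2}h,0),\ (\cS_\phi-\cS_\phi^0)(0,\e^{-\ii D^2}h),\ (1+U^4)h\Big).
\]

Waves may resonate between the backs of two adjacent mirrors. This is the reason for the phase $\phi$. Summing the multiple reflections expresses the upper left entry of $\cS_\phi$ as a power series in $\e^{-\ii\phi}$ with constant term $r$. The series converges, because a bounded transfer operator has reflection operators of norm less than $1$. By unitarity,
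\[
\frac1{2\pi}\int_0^{2\pi}\|(\cS_\phi-\cS^0_\phi)(v,0)\|^2d\phi=2\|v\|^2-2\operatorname{Re}\langle rv,r_0v\rangle\le2\|v\|\,\|(r-r_0)v\| .
\]
The same holds for $(0,v)$ by symmetry. Together with \eqref{eq:r} and Lemma \ref{lem:trip}, this proves (1).

For (2), subtracting $(\cH-\ii\gamma_0)^{-1}F'$ from $u$ reduces the proof to $F'=0$. Duhamel's formula holds for $u$ with the propagators of Lemma \ref{lem:prop}. Indeed, it holds for the mollified couplings, whose resolvents converge strongly by \eqref{eq:schur} and the Neumann series. These propagators are bounded independently of $A$, while $d\to0$. For $A$ large we deduce
\[
\|u\|^2\le C\|F\|^2+C\sum_k\big(\|a_k\|^2+\|b_k\|^2\big).
\]
Let $\epsilon_k$ be the sum of $\|K_\phi a_i\|+\|K_\phi b_i\|$ over $|i-k|\le1$, plus the norm of $F$ on $|X-kP|\le2P$. The scattering relations at the two ends of the $k$-th cavity give
\[
\|b_k-\e^{-\ii k\phi}Ua_k\|+\|a_k-\e^{\ii k\phi}Ub_k\|\le C\epsilon_k .
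\]
Thus $\|(1-U^2)a_k\|\le C\epsilon_k$. The identity $2=(1+U^4)+(1+U^2)(1-U^2)$ now yields $\|a_k\|+\|b_k\|\le C\epsilon_k$, and \eqref{eq:cav} follows.\qed

\section{Damping below the critical bandwidth}\label{sec:yes}

\subsection{The bathymetry}
Let $g>0$ be small, and let $M$ be a large number such that $\pi/(M\sqrt g)$ is an integer. We take $M\in[M_0,M_0+1]$, where $M_0$ depends only on $\delta$, and then let $g\to0$. Let $e_\nu$ be the unit vectors of angles $\nu M\sqrt g\in[0,\pi)$, with associated coordinates
\[
X_\nu=\tfrac g2\,x\cdot e_\nu,\qquad Y_\nu=\sqrt g\,x\cdot e_\nu^\perp .
\]
By Proposition \ref{prop:cav}(1), we can fix $\phi$ such that the mean of $\|K_\phi g_{y,p}\|^2$ over $y\in\R$ and $|p|\le M$ is at most $C\delta$. Let $W^M$ be the part of the series \eqref{eq:adm} for $W_\phi$ with $|\eta|\le M$ and $|\tau+\eta^2/2|\le M$. Define
\begin{equation}\label{eq:q}
q_\infty(x)=-2g\operatorname{Re}\sum_\nu\e^{\ii\vartheta_\nu}\e^{2\ii e_\nu\cdot x}\,W^M(X_\nu,Y_\nu).
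\end{equation}
There are $O(g^{-1/2})$ terms, each bounded in $C^1$ by $C_\delta g$. Take the phases $\vartheta_\nu$ independent and uniformly distributed. Hoeffding's inequality and a union bound over a net of mesh $g$ show that, for some choice of the phases,
\begin{equation}\label{eq:sup}
|q_\infty(x)|\le C_\delta\,g^{3/4}|\log g|^{1/2}\qquad\text{for }|x|\le2g^{-3}.
\end{equation}
The next estimate holds for every choice of the phases.

\subsection{An a priori estimate}

\begin{proposition}\label{prop:apr}
For $g$ small, there is a bounded operator $B$ on $L^2(\R^2)$, with values in a Hilbert space, such that
\begin{equation}\label{eq:apr}
\|u\|^2\le Cg^{-2}\|(H_{q_\infty}-1)u\|^2+C\|Bu\|^2\qquad\text{for all }u\in H^2(\R^2),
\end{equation}
and $\|B\1_\Omega\|_{\HS}^2\le C\delta g|\Omega|$ for every square $\Omega$ of side $1/g$.
\end{proposition}

\begin{proof}
Put $\mathsf H=(H_{q_\infty}-1)/g$ and $\mathsf Z(\xi)=1+||\xi|^2-1|/g$. In this proof, the constants $C_\delta$ do not depend on $M$.

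\emph{Step 1: a form bound.} The frequencies of $q_\infty$ are $\pm\zeta$, where
\[
\zeta=(2+g\tau/2)e_\nu+\sqrt g\,\eta\,e_\nu^\perp,\qquad|\zeta|^2=4+2g(\tau+\eta^2/2)+o(g).
\]
For each unit range of $\tau+\eta^2/2$, an angle $\sqrt g$ contains at most $C_\delta$ of them. By the curvature of the circle, for any $\xi$, at most $C_\delta(\lambda+|\tau+\eta^2/2|)^{1/2}$ of them satisfy $\mathsf Z(\xi\pm\zeta)\le\lambda$.

As for \eqref{eq:schur}, Schur's test bounds the part of $V/g$ acting between frequencies $|\xi|\le6$ by $C_\delta\mathsf Z^{3/4}$, in the sense of forms. The remaining part is bounded by $C_\delta\sqrt g\,\mathsf Z$, because the Fourier coefficients of $q_\infty$ have sum at most $C_\delta\sqrt g$ in modulus. These bounds hold for any subset of the transitions $\xi\to\xi\pm\zeta$. A Neumann series gives
\begin{equation}\label{eq:Z}
\|\mathsf Z^{1/2}u\|\le C_\delta\big(\|u\|+\|\mathsf Hu\|\big).
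\end{equation}

Call a transition $\xi\to\xi'$ \emph{resonant} if $\mathsf Z(\xi)$, $\mathsf Z(\xi')$ and $|\tau+\eta^2/2|$ are at most $\Lambda$. The other transitions form an operator from $\mathsf Z^{-1/2}L^2$ to $\mathsf Z^{1/2}L^2$ of norm at most $C_\delta(\Lambda^{-1/8}+\sqrt g)$. The same is true in the paraxial model. For a resonant transition, the parallelogram identity gives
\begin{equation}\label{eq:back}
|\xi+\xi'|\le C\sqrt{\Lambda g}.
\end{equation}

\emph{Step 2: localization in angle.} Let $\chi\in C_c^\infty(-\frac12,\frac12)$ be even, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12+\delta_1,\frac12-\delta_1]$. Consider the two functions $\e^{-\ii\vartheta_\nu}\e^{-\ii e_\nu\cdot x}u$ and $\e^{\ii e_\nu\cdot x}u$ in the coordinates $(X_\nu,Y_\nu)$, normalized so that the change of variables is unitary. Apply $\chi(D_Y/M)\chi(D_X/M^3)$ to both, and call the resulting pair $P_\nu u$. The $P_\nu$ act on disjoint sets of frequencies. We claim that
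\begin{equation}\label{eq:loc}
\sum_\nu\|Z^{-1/2}(\cH P_\nu u-P_\nu\mathsf Hu)\|^2\le o(1)\,\|\mathsf Z^{1/2}u\|^2,
\end{equation}
where $o(1)$ tends to $0$ when $g\to0$ and then $M_0\to\infty$.

Indeed, near $\pm e_\nu$ the operator $(-\Delta-1)/g$ becomes $\pm D_X+D_Y^2+\frac g4D_X^2$, and the last term tends to $0$ on the range of $P_\nu$. In both operators, the nonresonant transitions contribute little when $\Lambda$ is large. For $M$ large, \eqref{eq:back} shows that a resonant transition meeting the frequency support of $P_\nu$ comes from the $\nu$-th term of \eqref{eq:q}. It also shows that the cutoff changes by at most $C(\delta_1)\sqrt\Lambda/M$ across this transition. The corresponding paraxial transitions only involve harmonics retained in $W^M$. Finally, the symbol $\xi\cdot\xi'$ of $V$ equals $-1+o(1)$ on resonant transitions, which matches the sign in \eqref{eq:q}. Schur's test gives \eqref{eq:loc}.

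\emph{Step 3: the estimate.} Let $E$ be the set of frequencies at which $\mathsf Z\le\Lambda_1$ and none of the cutoffs equals $1$. For $M$ large, $|E|\le C\Lambda_1\delta_1g$, and
\[
\|u\|^2\le\sum_\nu\|P_\nu u\|^2+\|\1_E(D)u\|^2+\Lambda_1^{-1}\|\mathsf Z^{1/2}u\|^2 .
\]
Apply \eqref{eq:cav} to each $P_\nu u$, with $F=P_\nu\mathsf Hu$. Choose $\Lambda_1$ large, then $\delta_1=\delta/\Lambda_1$, then $M_0$ large and $g$ small. By \eqref{eq:Z} and \eqref{eq:loc}, the terms in $\|\mathsf Z^{1/2}u\|$ are absorbed. This proves \eqref{eq:apr} with $Bu=(\1_E(D)u,(B_\nu u)_\nu)$, where $B_\nu u$ is the sequence $(K_\phi a_k,K_\phi b_k)_k$ associated with $P_\nu u$.

\emph{Step 4: the Hilbert--Schmidt norm.} The first component contributes at most $C\delta g|\Omega|$. The operator $\frac1{2\pi}\int_{|p|\le M}\int_\R|g_{y,p}\rangle\langle g_{y,p}|\,dy\,dp$ is a Fourier multiplier that dominates $c\,\chi(D_Y/M)^2$. By the choice of $\phi$, the operator $K_\phi\chi(D_Y/M)^2K_\phi^*$ therefore has trace at most $C\delta M$ per unit length.

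The maps $a\mapsto a_k$ and $b\mapsto b_k$ are contractions that commute with translations in $Y$. Hence $B_\nu^*B_\nu$, which is periodic in $(X_\nu,Y_\nu)$, has trace at most $C\delta M$ per unit area in these coordinates. For $g$ small, $\Omega$ is covered by period cells of total area at most $Cg^{3/2}|\Omega|$ in the same coordinates. Summing over the $\pi/(M\sqrt g)$ values of $\nu$ gives $C\delta g|\Omega|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:yes}}
Let $g=C_0\beta$, where $C_0$ is a large absolute constant. Suppose that $q=q_\infty$ in the disc of radius $20C_0g^{-1}|\log g|$ centered at some $x_0$. Let $h=\exp(-\jp{g(x-x_0)/C_0})$, multiplied by a smooth cutoff to this disc that equals $1$ on the disc of half the radius.

Since $q_\infty$ is bounded in $C^1$, Caccioppoli's inequality gives, for $v$ in the domain of $H_q$,
\[
\|(H_q-1)(hv)\|\le C\|h(H_q-1)v\|+\frac{Cg}{C_0}\|hv\|+O(g^8)\big(\|v\|+\|H_qv\|\big),
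\]
where the last two norms are taken on the disc of twice the radius. Apply \eqref{eq:apr} to $hv$, and sum over an orthonormal basis of the range of $\mathsf P=\1_I(H_q)$. Using \eqref{eq:nash} for the last term, we get
\[
\tr(h\mathsf Ph)\le CC_0^{-2}\tr(h\mathsf Ph)+C\|Bh\|_{\HS}^2+O(g).
\]
We fix $C_0$ so that the first term on the right is absorbed. By Proposition \ref{prop:apr} and the decay of $h$, the square $\Omega$ of side $1/g$ centered at $x_0$ satisfies
\begin{equation}\label{eq:fin}
\tr(\1_\Omega\mathsf P\1_\Omega)\le C\delta\beta|\Omega| .
\end{equation}

Suppose first that the side of $\Omega_0$ is at most $g^{-3}$. Center $\Omega_0$ at the origin and take $q=q_\infty\1_{2\Omega_0}$. Since the side is at least $\beta^{-1}|\log\beta|^2$, estimate \eqref{eq:fin} applies to squares covering $\Omega_0$.

Otherwise, divide $\Omega_0$ into equal squares of side between $g^{-3}/2$ and $g^{-3}$, place a translate of $q_\infty$ in each of them, and let $q=0$ outside $\Omega_0$. Then \eqref{eq:fin} applies except on a set of area $O(g^2|\log g|)|\Omega_0|$. By \eqref{eq:nash}, this set contributes $o(\beta)|\Omega_0|$ to the trace.

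In both cases $q\in BV(\R^2)$, the amplitude bound follows from \eqref{eq:sup}, and \eqref{eq:J} gives $J_\beta(q)\le C\delta$. Since $C$ is absolute and $\delta$ is arbitrary, the theorem is proved.\qed

\section*{Appendix: proof of Lemma \ref{lem:prop}}

Assume first that only finitely many $f_j$ are nonzero. Let $u=(\mathsf a,\mathsf b)$ solve \eqref{eq:sys}, and let $\hat u(Y,\tau)$ be the Fourier transform in time of $\e^{-\gamma(t-t_0)}\1_{t>t_0}u$. Then
\[
\hat u=\hat u_0+\mathcal K\hat u,\qquad|\hat u_0|=|u(t_0)|/|\gamma+\ii\tau| .
\]
The operator $\mathcal K$ is a superposition of reflections in $Y$ and shifts of $\tau$ by $\pm(\omega_{jA+\kappa}+s)$, followed by multiplication by $(\gamma+\ii\tau)^{-1}$. The weights are bounded by $|\hat f(s)|\,ds\,d\nu(\kappa)$. An interval of length $\lambda\ge1$ contains $O(\sqrt\lambda)$ of the numbers $\omega_{jA+\kappa}(Y)$, $j\in\Z$. Hence
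\begin{equation}\label{eq:sum}
\sum_j\big(\lambda+|\tau\pm\omega_{jA+\kappa}(Y)|\big)^{-1}\le C\lambda^{-1/2}.
\end{equation}
For $\gamma$ large, $\mathcal K$ thus has norm at most $1/2$ on $L^1(dY\,d\tau)$. Moreover
\begin{equation}\label{eq:conv}
\int\frac{d\tau}{(\lambda+|\tau|)\jp{\tau-\omega}}\le C\,\frac{\log(1+\lambda+|\omega|)}{\lambda+|\omega|}\qquad(\lambda\ge1),
\end{equation}
so $\|\mathcal K\hat u_0\|_1\lesssim\|u(t_0)\|_1$. It follows that $\|\hat u-\hat u_0\|_1\lesssim\|u(t_0)\|_1$, and the propagators are bounded on $L^1(dY)$. The same holds backward in time. Conservation of $\|\mathsf a\|^2-\|\mathsf b\|^2$ means that the adjoint of a propagator is its inverse conjugated by $\operatorname{diag}(1,-1)$. This gives the bound on $L^\infty$, and then on $L^2$ by interpolation. The same argument applies to differences of propagators, so it suffices to prove (2) and (3) in $L^1$.

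Write $\mathcal K=\mathcal K'+\mathcal K''$, where $\mathcal K'$ is the part that is kept, and let $u'$ be the corresponding solution. Then $\|\hat u-\hat u'\|_1\le2\|\mathcal K''\hat u'\|_1$.

In case (3), $u'$ solves $2\times2$ systems with bounded coefficients. So $|\hat u'|$ is at most $C(f)\jp\tau^{-1}$ times the size of the data of the system in question. The omitted centers have $\omega\gtrsim n^2i^2$ for $i=1,2,\dots$, and \eqref{eq:conv} gives the bound $O(n^{-2}\log n)$.

In case (2), write $\hat u'=\hat u_0+\mathcal K'\hat u'$. The omitted terms have $\omega\ge N^2/2$, so $\|\mathcal K''\hat u_0\|_1\lesssim N^{-1}\log N\,\|u(t_0)\|_1$ by \eqref{eq:conv}. The operator $\mathcal K''\1_{|\tau|\le N}$ has norm $O(1/N)$. Finally, \eqref{eq:sum} and \eqref{eq:conv} with $\lambda=N$ give $\|\1_{|\tau|>N}\mathcal K'\hat u'\|_1\lesssim N^{-1/2}\log N\,\|u(t_0)\|_1$. This proves (2).

None of these constants depends on the number of terms. With the cutoff of (2), $\Gamma(t)$ is bounded even for infinitely many terms, and it is the strong limit of its partial sums. We define the propagators of \eqref{eq:sys} as the norm limits of the truncated ones, and they inherit all the estimates. Mollifying $W_r$ in $Y$ by a Schwartz kernel convolves each $\nu_j$ with this kernel, and makes the series \eqref{eq:Wr} converge boundedly. The truncated $\Gamma(t)$ converge strongly as the kernel tends to the Dirac mass. Since (2) is uniform, the last assertion of the lemma follows.\qed

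\end{document}
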